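\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\frob}[1]{\left\|#1\right\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}

\title{Exact Semidefinite Characterization of the Constant-Amplitude Atomic Norm:\\ Exponential Size Is Necessary and Sufficient}
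\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constant-amplitude (CA) atomic norm of Wu, Yang, and Xu is a convex penalty for estimating frequencies from $L$ channels of length $N$ that differ only in their phases. In practice it is replaced by a semidefinite relaxation. We ask how large a semidefinite program (SDP) has to be to compute the norm exactly. We give an exact SDP with one block Toeplitz matrix of size $2^L\lceil (N+1)/2\rceil$, and we prove that every exact SDP has size $2^{\Omega(\min\{N,L\})}$. For $N\ge L^2$ the optimal size is $\Theta(2^LN)$, whereas size $N+L$ suffices without the CA property. The norm is nevertheless computable to any number of digits in polynomial time. The lower bound comes from nonnegative polynomials that are affine in the signs of the channels but whose sum-of-squares certificates must contain long products of these signs.
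\end{abstract}

\noindent\textbf{Key words.} Frequency estimation, constant amplitude, atomic norm, semidefinite extension complexity, block Toeplitz matrices.

\smallskip
\noindent\textbf{MSC codes.} 90C22, 14P10, 15B05, 62M15

\section{Introduction}
Let $K$ sinusoids be observed in $L$ channels, with $N$ samples per channel:
\begin{equation}\label{eq:signal}
x^\star_{j,l}=\sum_{\kappa=1}^K b_\kappa e^{i(2\pi f_\kappa(j-1)+\phi_{\kappa,l})},\qquad j=1,\dots,N,\quad l=1,\dots,L.
\end{equation}
Only the phases depend on the channel. This constant amplitude (CA) model describes, for instance, phase-modulated sources received by a uniform linear array. With $a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$, the matrix $[x^\star_{j,l}]$ is a positive combination of $K$ atoms from
\[
\cA=\{a(f)\psi:\ f\in\bR/\mathbb Z,\ \psi\in\bC^{1\times L},\ |\psi_1|=\dots=|\psi_L|=1\}.
\]
Wu, Yang, and Xu \cite{WYX} proposed to estimate the frequencies by minimizing the \emph{CA atomic norm} $\|\cdot\|_\cA$, whose unit ball is the convex hull of $\cA$.

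Atomic norms became practical in frequency estimation because they are optimal values of small semidefinite programs (SDPs). A linear matrix inequality (LMI) of size $N+1$ suffices for one channel \cite{Tang}. One of size $N+L$ suffices for general multichannel signals, where the atoms satisfy $\|\psi\|_2=1$ \cite{LiChi,YangXie}. For the CA atomic norm, \cite{WYX} introduced the structured low-rank approximation (SLRA) problems
\begin{equation}\label{eq:slra}
\mathrm{SLRA}(X,n)=\min_{T,Z}\ \frac1n\tr T\quad\text{subject to}\quad
\begin{bmatrix}\overline T&\mathcal H\overline{Z}_{:,l}\\ \mathcal HZ_{:,l}&T\end{bmatrix}\succeq0,\quad l=1,\dots,L.
\end{equation}
Here $T$ is an $n\times n$ Hermitian Toeplitz matrix, $Z\in\bC^{(2n-1)\times L}$ has $X$ as its first $N$ rows, and $\mathcal H$ forms an $n\times n$ Hankel matrix. It is proved in \cite{WYX} that $\mathrm{SLRA}(X,n)\le\|X\|_\cA$, with equality when an optimal $T$ is singular. This guarantee depends on $X$, while the earlier characterizations hold for every input.

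We therefore ask: \emph{what is the size of the smallest SDP that equals $\|X\|_\cA$ for every $X$?} The question concerns all possible formulations, whatever their structure. Our contributions are as follows.
\begin{enumerate}
\item We give an exact SDP of size $2^L\lceil(N+1)/2\rceil$ that needs no rank condition (see Section~\ref{sec:upper}).
\item We prove that every exact SDP has size $2^{\Omega(\min\{N,L\})}$. Our formulation is optimal within a constant factor when $N\ge L^2$, and within a factor $2+o(1)$ when $N/L^2\to\infty$ (see Sections~\ref{sec:size} and~\ref{sec:proof}).
\item We show that for $N\ge5$ and $L\ge3$ no choice of $n$ makes \eqref{eq:slra} exact for all $X$. We also find the asymptotically optimal size of an LMI description of the polynomial inequality $\sum_l|q_l(x)|\le r(x)$ (see Sections~\ref{sec:couple} and~\ref{sec:dual}).
\item We show that the norm is computable in polynomial time, so the lower bound does not reflect computational hardness (see Section~\ref{sec:time}).
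\end{enumerate}

\subsection{Relations to Prior Art}
The closest work is \cite{WYX}. The later paper \cite{WYX2} treats CA signals by nonconvex matrix factorization. We know of no previous lower bound on the size of exact SDPs for this norm. Our upper bound combines two known tools: the Kronecker sums with which Nie, Parrilo, and Sturmfels represent a sum of planar distances \cite{NPS}, and the Vandermonde decomposition of block Toeplitz matrices \cite{GB,YXS}. The main result is the lower bound.

Averkov \cite{Averkov} determined the optimal LMI size for cones of sums of squares. His method uses neighborliness and gives bounds at most linear in the dimension, which here is $2NL$. Superpolynomial bounds for the cut polytope and for constraint satisfaction are due to Lee, Raghavendra, and Steurer \cite{LRS}, and were recently strengthened by Kothari and Lin \cite{KL}. A recent preprint \cite{Matching} gives an exponential bound for the perfect matching polytope, which already separates polynomial-time optimization from small SDPs. Our proof uses none of these results. It relies on the frequency being a continuous variable, and for $N\ge L^2$ it determines the optimal size up to a constant factor.

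The first two steps of our proof follow known lines. The passage from an SDP to a factorization is that of Gouveia, Parrilo, and Thomas \cite{GPT}. The rescaling of a semialgebraic factorization at a smooth point is due to Scheiderer \cite{Scheiderer}, and was put in elementary form by Fawzi \cite{Fawzi}. They use it to show that certain sets have no semidefinite representation at all. In our case a representation exists, so we keep track of dimensions through the rescaling. The new ingredients are the sign propagation in Lemma~\ref{lem:sign} and the dimension bound in Lemma~\ref{lem:dim}. The first uses coefficients of widely separated magnitudes, as in Viro's patchworking \cite{Viro}. The second uses a block version of the leverage score reweighting of Cohen et al.\ \cite{Cohen}.

\subsection{Notation}
We write $X^H$ for the conjugate transpose, $X_{:,l}$ for the $l$-th column, and $\frob X$ for the Frobenius norm. The inner product is $\langle V,X\rangle=\operatorname{Re}\tr(X^HV)$, and $X\succeq0$ means that $X$ is Hermitian positive semidefinite (PSD). The dual of the CA atomic norm is \cite{WYX}
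\begin{equation}\label{eq:dualnorm}
\|V\|_\cA^*=\max_f\|a(f)^HV\|_1 .
\end{equation}
Every atom has norm one, since its entries have modulus one. Throughout, $N\ge3$, $L\ge2$, and
\[
k=\lfloor (N-1)/2\rfloor,\qquad p=L-1,\qquad \cE=\{-1,1\}^p .
\]
For $S\subseteq\{1,\dots,p\}$, the character $\chi_S$ is the function $\chi_S(\eps)=\prod_{l\in S}\eps_l$ on $\cE$. Distinct characters are orthogonal.

\section{Exact SDPs for the CA Atomic Norm}
\subsection{Definition of an Exact SDP}
\begin{definition}\label{def:exact}
An \emph{exact SDP of size $m$} consists of a real function $c(X,u)$ and an $m\times m$ Hermitian matrix $M(X,u)$, both real-affine in $X\in\bC^{N\times L}$ and in a real vector $u$ of any finite length, such that
\[
\|X\|_\cA=\inf_u\{c(X,u):\ M(X,u)\succeq0\}\qquad\text{for all }X .
\]
We denote the least such $m$ by $s(N,L)$.
\end{definition}

Several LMIs are counted by the sum of their sizes. Linear equality constraints are free, since they can be eliminated by reparametrizing $u$. The coefficients of $c$ and $M$ are arbitrary and need not be efficiently computable.

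\subsection{Exact Characterization via a Block Toeplitz Matrix}\label{sec:upper}
Let $n=\lceil(N+1)/2\rceil$, and define the $2^L\times2^L$ matrices
\[
E_l=I_2^{\otimes(l-1)}\otimes\begin{bmatrix}0&1\\0&0\end{bmatrix}\otimes I_2^{\otimes(L-l)},\qquad l=1,\dots,L.
\]

\begin{theorem}\label{thm:upper}
For every $X=[x_{j,l}]\in\bC^{N\times L}$, the norm $\|X\|_\cA$ is the optimal value of
\begin{equation}\label{eq:exact}
\begin{aligned}
&\min\ \tr T_0\\
&\text{subject to}\quad [T_{\alpha-\beta}]_{\alpha,\beta=1}^n\succeq0,\qquad 2\tr(E_lT_{j-n})=x_{j,l}\quad\text{for all }j,l,
\end{aligned}
\end{equation}
where the variables are $2^L\times 2^L$ matrices $T_j=T_{-j}^H$, $|j|<n$.
\end{theorem}

\begin{proof}
Given an atom $a(f)\psi$, put $\omega_l=e^{i2\pi(n-1)f}\psi_l$ and $v=2^{-L/2}\bigotimes_{l=1}^L[1,\omega_l]^T$. Then $\|v\|_2=1$ and $2v^HE_lv=\omega_l$. Hence $T_j=e^{i2\pi jf}vv^H$ is feasible for this atom, with value one. Taking positive combinations shows that the optimal value is at most $\|X\|_\cA$.

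Conversely, the blocks of any PSD block Toeplitz matrix can be written as a finite sum
\[
T_j=\sum_\kappa b_\kappa e^{i2\pi jf_\kappa}v_\kappa v_\kappa^H,\qquad |j|<n,
\]
with $b_\kappa>0$ and $\|v_\kappa\|_2=1$ \cite{GB,YXS}. For a feasible point this gives $X=\sum_\kappa b_\kappa a(f_\kappa)\psi^\kappa$, where $\psi^\kappa_l=2e^{-i2\pi(n-1)f_\kappa}v_\kappa^HE_lv_\kappa$. Split $v_\kappa$ into halves $v',v''$ according to the $l$-th tensor index. Then $|\psi_l^\kappa|=2|v'^Hv''|\le1$. Every point of the unit disc is the midpoint of two points of the unit circle, so $a(f_\kappa)\psi^\kappa$ is the midpoint of two atoms, as observed in \cite{WYX}. Thus $\|X\|_\cA\le\sum_\kappa b_\kappa=\tr T_0$.
\end{proof}

\subsection{The Optimal Size}\label{sec:size}
The matrix in \eqref{eq:exact} doubles in size with each channel. Our main theorem shows that this cannot be avoided for long signals. Its proof is given in the next subsection.

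\begin{theorem}\label{thm:main}
Define
\begin{equation}\label{eq:d}
d_j=\Bigg(\sum_{h=0}^j\binom ph\Bigg)^{1/2}\quad(0\le j<p),\qquad\quad
d_j=2^{\,p-p/(1+\lfloor j/p\rfloor)}\quad(j\ge p).
\end{equation}
Then
\[
\sum_{j=0}^k d_j\ \le\ s(N,L)\ \le\ 2^L\lceil(N+1)/2\rceil .
\]
\end{theorem}

\begin{corollary}\label{cor:regimes}
The following statements hold.
\begin{enumerate}
\item We have $s(N,L)\ge2^{\min\{k,p\}/2}$. If $k\le p$, then also $s(N,L)\ge(p/k)^{k/2}$.
\item We have $s(N,L)\ge 2^{L-3-4L^2/N}N$. In particular,
\[
2^{L-7}N\le s(N,L)\le2^LN\qquad\text{for } N\ge L^2 .
\]
\item If $N/L^2\to\infty$, then $(\tfrac14-o(1))2^LN\le s(N,L)\le(\tfrac12+o(1))2^LN$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, keep only the term $d_{\min\{k,p\}}$. For the others, note that $d_j\ge2^{p-p^2/(j+1)}$ for every $j\ge0$. Given $0<\theta<1$, the terms with $j+1\ge\theta(k+1)$ yield
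\begin{equation}\label{eq:theta}
\sum_{j=0}^kd_j\ge(1-\theta)(k+1)\,2^{\,p-p^2/(\theta(k+1))}.
\end{equation}
Now use $k+1\ge N/2$, with $\theta=1/2$ and with $\theta=L/\sqrt N$, respectively.
\end{proof}

By the first statement, $s(N,L)$ has no upper bound of the form $g(N)L^{O(1)}$, for any function $g$. The lower bound is already large at practical dimensions. Experiment~7 of \cite{WYX} includes the case $N=51$, $L=30$, where \eqref{eq:slra} with $n=26$ has total size $1560$. Here $d_j\ge2^{14}$ for $14\le j\le25$, so every exact SDP has size greater than $196{,}608$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The upper bound is Theorem~\ref{thm:upper}. The lower bound rests on four lemmas.

Let $\cC_{k,p}$ be the cone of nonnegative functions on $\bR\times\cE$ of the form
\begin{equation}\label{eq:F}
F(x,\eps)=r(x)-\sum_{l=1}^p\eps_lq_l(x),
\end{equation}
where $r,q_1,\dots,q_p$ are real polynomials of degree at most $2k$. Nonnegativity means that $\sum_l|q_l|\le r$ on $\bR$. A \emph{factorization of size $m$} is a semialgebraic map $G:\bR\times\cE\to\bC^{m\times m}$ such that every $F\in\cC_{k,p}$ can be written as
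\[
F(x,\eps)=\frob{G(x,\eps)C}^2
\]
with a matrix $C\in\bC^{m\times m}$ that depends only on $F$. The cone is linked to the norm through the atoms
\begin{equation}\label{eq:atoms}
X(x,\eps)=e^{-i2\pi kf}a(f)\,[\eps_1,\dots,\eps_p,1],\qquad x=\tan(\pi f).
\end{equation}
They are rational in $x$, because $e^{i2\pi f}=(1+ix)/(1-ix)$.

\begin{lemma}\label{lem:factor}
An exact SDP of size $m$ yields a factorization of size $m$. If the SDP has an optimal solution $u(x,\eps)$ at $X(x,\eps)$ that is semialgebraic in $x$, then one may take
\[
G(x,\eps)=(1+x^2)^{k/2}M\big(X(x,\eps),u(x,\eps)\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

Let $\cF$ be the space of functions $\cE\to\bC^m$, with the Euclidean inner product. We regard $G(x)$ as the linear map from $\bC^m$ to $\cF$ that sends $z$ to $G(x,\cdot)z$. For a subspace $\cW\subseteq\cF$, let $\cW^m$ denote the functions $\cE\to\bC^{m\times m}$ whose columns all lie in $\cW$. The second lemma makes the factorization polynomial in $x$ at no cost in size.

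\begin{lemma}\label{lem:blowup}
Given a factorization $G$ of size $m$, there are subspaces $\cW_0\supseteq\cW_1\supseteq\dots\supseteq\cW_k$ of $\cF$ with $\sum_j\dim\cW_j\le m$ such that every $F\in\cC_{k,p}$ has a representation
\begin{equation}\label{eq:poly}
F(x,\eps)=\frob{\sum_{j=0}^kx^jY_j(\eps)}^2,\qquad Y_j\in\cW_j^m .
\end{equation}
Moreover, there is a point $x_0$ such that each $\cW_j$ lies in the range of the derivative $G^{(j)}(x_0)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:blowup}.
\end{proof}

The third lemma is the central step. If a polynomial has coefficients of very different magnitudes, then its square is dominated by the products of equal or adjacent terms. The square therefore depends essentially only on the ratios of adjacent signs, while the signs themselves are long products of these ratios.

\begin{lemma}\label{lem:sign}
Let $\cW_0,\dots,\cW_k$ be as in Lemma~\ref{lem:blowup}, and let each of $\sigma_1,\dots,\sigma_k$ be one of the functions $1,\eps_1,\dots,\eps_p$. Then there are $Y_j\in\cW_j^m$ such that, for every $\eps\in\cE$,
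\[
\frob{Y_j(\eps)}=1\quad(0\le j\le k),\qquad Y_j(\eps)=\sigma_j(\eps)Y_{j-1}(\eps)\quad(1\le j\le k).
\]
\end{lemma}

\begin{proof}
For $0<\lambda<1$, put $y_j=\lambda^{j^2}x^j$ and $\vartheta=\sum_{h\in\mathbb Z}\lambda^{2h^2}$. Then $\vartheta\to1$ as $\lambda\to0$, and we take $\lambda$ small enough that $\vartheta<2$. We have
\begin{equation}\label{eq:products}
y_{j-h}y_{j+h}=\lambda^{2h^2}y_j^2,\qquad y_{j-1-h}y_{j+h}=\lambda^{2h(h+1)}y_{j-1}y_j .
\end{equation}
The function
\[
F_\lambda(x,\eps)=\vartheta\sum_{j=0}^ky_j^2+2\sum_{j=1}^k\sigma_j(\eps)\,y_{j-1}y_j
\]
has the form \eqref{eq:F}. To see that it is nonnegative, let $\Sigma_0$ and $\Sigma_1$ be the sums of $|y_j|$ over the even and the odd $j\in\{0,\dots,k\}$. The first identity in \eqref{eq:products} gives
\[
2\sum_{j=1}^k|y_{j-1}y_j|\le2\Sigma_0\Sigma_1\le\Sigma_0^2+\Sigma_1^2\le\vartheta\sum_{j=0}^ky_j^2 .
\]
Thus $F_\lambda\in\cC_{k,p}$. After rescaling the coefficients in \eqref{eq:poly}, we get $F_\lambda=\|\sum_jy_jY_j^\lambda\|_{\mathrm F}^2$ with $Y_j^\lambda\in\cW_j^m$. Set $Y_j^\lambda=0$ for $j\notin\{0,\dots,k\}$. Comparing the coefficients of $x^{2j}$ and $x^{2j-1}$ and using \eqref{eq:products}, we obtain at every $\eps$
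\begin{align}
\sum_{h\in\mathbb Z}\lambda^{2h^2}\langle Y^\lambda_{j-h},Y^\lambda_{j+h}\rangle&=\vartheta &&(0\le j\le k),\label{eq:even}\\
\sum_{h\ge0}\lambda^{2h(h+1)}\langle Y^\lambda_{j-1-h},Y^\lambda_{j+h}\rangle&=\sigma_j&&(1\le j\le k).\label{eq:odd}
\end{align}

Let $\rho=\max_{j,\eps}\|Y_j^\lambda(\eps)\|_{\mathrm F}^2$. At a maximizing pair $(j,\eps)$, equation \eqref{eq:even} gives $\rho\le\vartheta+(\vartheta-1)\rho$, so $\rho\le\vartheta/(2-\vartheta)$. Hence $Y_j^\lambda\to Y_j\in\cW_j^m$ for all $j$ along some sequence $\lambda\to0$. In the limit, \eqref{eq:even} and \eqref{eq:odd} become $\frob{Y_j}^2=1$ and $\langle Y_{j-1},Y_j\rangle=\sigma_j$. It follows that $\frob{Y_j-\sigma_jY_{j-1}}^2=2-2\sigma_j^2=0$.
\end{proof}

The last lemma turns the presence of many characters into a bound on dimension.

\begin{lemma}\label{lem:dim}
Let $\cW\subseteq\cF$ be a subspace and let $t\ge1$. Suppose that for all $S_1,\dots,S_t\subseteq\{1,\dots,p\}$ there is a function $Y:\cE\to\bC^{m\times m}$, nonzero at every $\eps$, such that $\chi_{S_1}Y,\dots,\chi_{S_t}Y\in\cW^m$. Then $\dim\cW\ge2^{\,p-p/t}$.
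\end{lemma}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

We can now prove the lower bound. Given an exact SDP of size $m$, take the subspaces provided by Lemmas~\ref{lem:factor} and~\ref{lem:blowup}. It suffices to show that
\begin{equation}\label{eq:goal}
\dim\cW_{k-j}\ge d_j,\qquad 0\le j\le k .
\end{equation}
Fix $j$ and write $\cW=\cW_{k-j}$. Since the subspaces are nested, the functions $Y_{k-j},\dots,Y_k$ of Lemma~\ref{lem:sign} all belong to $\cW^m$.

Suppose first that $j<p$. For any $S$ with $|S|\le j$, choose $\sigma_{k-j+1},\dots,\sigma_k$ with product $\chi_S$. Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:char}
\chi_S(\eps)=\tr\big(Y_{k-j}(\eps)^HY_k(\eps)\big).
\end{equation}
The right side lies in the span of the functions $v(\eps)^Hv'(\eps)$, where $v$ and $v'$ run over a basis of $\cW$. The characters are linearly independent, so $(\dim\cW)^2\ge\sum_{h\le j}\binom ph=d_j^2$.

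Suppose next that $j\ge p$, and put $t=1+\lfloor j/p\rfloor$. Let $S_1,\dots,S_t$ be arbitrary. Divide the $(t-1)p\le j$ indices following $k-j$ into consecutive groups of length $p$. Choose the $\sigma$'s in the $h$-th group to have product $\chi_{S_h}\chi_{S_{h+1}}$. Then $Y=\chi_{S_1}Y_{k-j}$ is nowhere zero, and
\[
\chi_{S_h}Y=Y_{k-j+(h-1)p}\in\cW^m,\qquad h=1,\dots,t.
\]
Lemma~\ref{lem:dim} gives $\dim\cW\ge2^{p-p/t}=d_j$. This proves \eqref{eq:goal} and the theorem. \qed

\section{Consequences and Complements}
\subsection{Why Is One Block per Channel Not Enough?}\label{sec:couple}
Theorem~\ref{thm:main} leaves open whether \eqref{eq:slra} becomes exact for some very large $n$. The identity \eqref{eq:char} rules this out, because it forces some LMI to involve several channels at once.

\begin{proposition}\label{prop:couple}
Consider an exact SDP with $M=\operatorname{diag}(M_1,M_2,\dots)$. Suppose that it has optimal solutions at the atoms $X(x,\eps)$ that are semialgebraic in $x$, and that at these solutions $M_b$ depends only on $x$ and $(\eps_l)_{l\in J_b}$. Then every $S\subseteq\{1,\dots,p\}$ with $|S|\le k$ is contained in some $J_b$.

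In particular, if $N\ge5$ and $L\ge3$, then for every $n\ge\lceil(N+1)/2\rceil$ there is an $X$ with $\mathrm{SLRA}(X,n)<\|X\|_\cA$.
\end{proposition}

\begin{proof}
Use the block diagonal factorization given by the second part of Lemma~\ref{lem:factor}. By the last assertion of Lemma~\ref{lem:blowup}, the $b$-th block of any element of any $\cW_j$ depends only on $(\eps_l)_{l\in J_b}$. Thus \eqref{eq:char} with $j=k$, which is valid whenever $|S|\le k$, expresses $\chi_S$ as a sum over $b$ of functions of $(\eps_l)_{l\in J_b}$. Such a function is orthogonal to $\chi_S$ unless $S\subseteq J_b$. This proves the first claim.

Suppose that \eqref{eq:slra} is exact for some $n$. At an atom $a(f)\psi$, take $T=a_n(f)a_n(f)^H$ and $Z=a_{2n-1}(f)\psi$, where the subscript is the length of the vector. This point is feasible with value one, and hence optimal. For the atoms \eqref{eq:atoms}, it is rational in $x$ and each block depends on at most one sign. Since $k,p\ge2$, the set $S=\{1,2\}$ contradicts the first claim.
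\end{proof}

This is consistent with \cite{WYX}, where equality is asserted only when an optimal $T$ is singular.

\subsection{Duality and Sums of Moduli of Polynomials}\label{sec:dual}
It is conjectured in \cite{WYX} that the LMIs dual to \eqref{eq:slra} describe the constraint $\|V\|_\cA^*\le1$, up to sum-of-squares relaxations. By weak duality and Proposition~\ref{prop:couple}, this description is not exact for any fixed $n$ when $N\ge5$ and $L\ge3$.

The real, homogeneous version of the constraint is membership in $\cC_{k,p}$. Constraints of this kind arise in time-varying linear programming \cite{AEK}. The obvious formulation asks $F(\cdot,\eps)$ to be a sum of squares for each $\eps$, and has total size $2^p(k+1)$. At a single point $x$, the $2^p$ inequalities can be replaced by $2p+1$ inequalities with auxiliary variables. For polynomials of high degree, asymptotically nothing can be saved.

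\begin{corollary}
Suppose that $\cC_{k,p}=\{F:\ M(F,u)\succeq0\text{ for some }u\}$, where $M$ is affine and of size $m$. Then $m\ge\sum_{j=0}^kd_j$. As $k/p^2\to\infty$, the least such $m$ is $(1-o(1))\,2^p(k+1)$.
\end{corollary}

\begin{proof}
For each $(x,\eps)$, the linear function $(F,u)\mapsto F(x,\eps)$ has infimum zero on $\{M\succeq0\}$. By Lemma~\ref{lem:farkas}, it equals $\tr(M(F,u)G^HG)$ on this set for some $G=G(x,\eps)$. As in Appendix~\ref{app:factor}, $G$ can be chosen semialgebraically. It is then a factorization, with $C=M(F,u)^{1/2}$. The proof of \eqref{eq:goal} applies to any factorization, which gives the first claim. The second follows from \eqref{eq:theta}.
\end{proof}

\subsection{Computational Complexity}\label{sec:time}
Although exact SDPs are large, the norm can be evaluated efficiently. The reason is that \eqref{eq:dualnorm} is a maximization over one variable.

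\begin{proposition}\label{prop:time}
If $X$ has rational real and imaginary parts, then $\|X\|_\cA$ can be computed within $2^{-b}$ in time polynomial in $N$, $L$, $b$, and the bit length of $X$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\section{Conclusion}
The CA atomic norm has an exact semidefinite characterization, and for $N\ge L^2$ the smallest one has size $\Theta(2^LN)$. A formulation of size polynomial in $N$ and $L$, such as \eqref{eq:slra} with its default $n$, must therefore be inexact on some inputs.

We have not determined the optimal size when $N$ is fixed and $L$ grows. In that regime our bounds are of order $L^{k/2}$ and $2^L$. Our argument also gives no quantitative bound for approximations, and we do not know whether relative error $\delta$ can be achieved by an SDP of size polynomial in $N$, $L$, and $\log(1/\delta)$.

\appendix
\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}
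We use three standard facts \cite{BCR,vdD}. A set defined by a first-order formula over $\bR$ is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is analytic outside a finite set. We also need the following standard form of SDP duality.

\begin{lemma}\label{lem:farkas}
Let $M$ be an affine Hermitian matrix function, and let $\ell$ be a real affine function with infimum zero on the nonempty set $\cS=\{M\succeq0\}$. Then $\ell=\tr(MB)$ on $\cS$ for some $B\succeq0$.
\end{lemma}

\begin{proof}
Let $\xi_0$ be a relative interior point of $\cS$. Then $\ker M(\xi_0)\subseteq\ker M(\xi)$ for every $\xi\in\cS$, and hence for every $\xi$ in the affine hull of $\cS$. Within this hull, $\cS$ is defined by the compression of $M$ to the range of $M(\xi_0)$. The compressed LMI is strictly feasible, so strong duality holds and the dual optimum is attained. Extending an optimal dual matrix by zero gives $B$.
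\end{proof}

Let $(c,M)$ be an exact SDP and $\cS=\{(X,u):M(X,u)\succeq0\}$. Let $\mathcal B$ be the semialgebraic set of pairs $(V,B)$ with $B\succeq0$ and
\begin{equation}\label{eq:cert}
c(X,u)-\langle V,X\rangle=\tr(M(X,u)B)\qquad\text{for all }(X,u)\in\cS .
\end{equation}
If $\|V\|_\cA^*\le1$, then the left side has infimum $\inf_X(\|X\|_\cA-\langle V,X\rangle)=0$. By Lemma~\ref{lem:farkas}, $(V,B)\in\mathcal B$ for some $B$.

\emph{Construction of $G$.} Choose a finite sum $B_*$ of matrices $B$ occurring in $\mathcal B$ whose range contains the ranges of all of them. Let $\Pi$ be the orthogonal projector onto this range. For an atom $X$, take feasible $u_1,u_2,\dots$ with $c(X,u_\nu)\to1$. By \eqref{eq:cert}, $\tr(M(X,u_\nu)B_*)$ is bounded, and hence so are the PSD matrices $\Pi M(X,u_\nu)\Pi$. Write a limit point as $G_0^HG_0$. Then
\begin{equation}\label{eq:slack}
1-\langle V,X\rangle=\tr(G_0^HG_0B)=\frob{G_0B^{1/2}}^2\qquad\text{for all }(V,B)\in\mathcal B .
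\end{equation}
For $X=X(x,\eps)$, condition \eqref{eq:slack} is semialgebraic in $(x,\eps,G_0)$. We may therefore select $G_0=G_0(x,\eps)$ semialgebraically. If semialgebraic optimal solutions $u(x,\eps)$ are given, then $G_0=M(X,u)^{1/2}$ is such a selection by \eqref{eq:cert}. Put $G=(1+x^2)^{k/2}G_0$.

\emph{Representation of $F$.} Let $F\in\cC_{k,p}$, and put $\tilde r=r/(1+x^2)^k$ and $\tilde q_l=q_l/(1+x^2)^k$. The polynomials
\[
(1+x^2)^ke^{i2\pi jf}=(1+ix)^{k+j}(1-ix)^{k-j},\qquad|j|\le k,
\]
form a basis of the polynomials of degree at most $2k$. Hence $\tilde r$ and $\tilde q_l$ are real trigonometric polynomials in $f$ of degree at most $k$. After scaling $F$, we may assume that $\tilde r\le1$. Since $N\ge2k+1$, there is a $V\in\bC^{N\times L}$ with
\[
e^{i2\pi kf}a(f)^HV=[\tilde q_1,\dots,\tilde q_p,\,1-\tilde r].
\]
This row has $\ell_1$-norm $\sum_l|\tilde q_l|+1-\tilde r\le1$, so $\|V\|_\cA^*\le1$. Moreover, by \eqref{eq:atoms},
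\[
1-\langle V,X(x,\eps)\rangle=\tilde r-\sum_l\eps_l\tilde q_l=\frac{F(x,\eps)}{(1+x^2)^k}.
\]
Taking $(V,B)\in\mathcal B$ in \eqref{eq:slack} gives $F=\|GB^{1/2}\|_{\mathrm F}^2$. \qed

\section{Proof of Lemma~\ref{lem:blowup}}\label{app:blowup}
On an open interval where $G$ is analytic, define $\cK_0(x)=\bC^m$ and
\[
\cK_j(x)=\{z\in\bC^m:\ G^{(h)}(x)z=0\text{ for }0\le h<j\}.
\]
Shrink the interval so that $\cK_1(x),\dots,\cK_k(x)$ have constant dimensions, and fix a point $x_0$ in it. For all $j\ge0$, put $\cK_j=\cK_j(x_0)$ and $\cW_j=G^{(j)}(x_0)\cK_j$. Then $\dim\cW_j=\dim\cK_j-\dim\cK_{j+1}$, so $\sum_j\dim\cW_j\le m$.

\emph{The subspaces are nested.} Let $j<k$ and $z\in\cK_{j+1}$. Since $\cK_{j+1}(x)$ is the kernel of a smooth matrix function of constant rank, there is a smooth curve $z(x)\in\cK_{j+1}(x)$ with $z(x_0)=z$. Differentiating $G^{(h)}(x)z(x)=0$ gives
\[
G^{(h+1)}(x_0)z+G^{(h)}(x_0)z'(x_0)=0,\qquad0\le h\le j .
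\]
For $h<j$ the first term vanishes, so $z'(x_0)\in\cK_j$. The case $h=j$ then shows that $G^{(j+1)}(x_0)z\in\cW_j$. Thus $\cW_{j+1}\subseteq\cW_j$.

\emph{Rescaling.} For each $j\ge0$, choose a basis of a complement of $\cK_{j+1}$ in $\cK_j$. List all these vectors as $z_\alpha$, and let $j_\alpha$ be the corresponding index $j$. They span $\bC^m$ together with $\bigcap_j\cK_j$, on which $G(x)$ vanishes near $x_0$ by analyticity. The vectors $v_\alpha=G^{(j_\alpha)}(x_0)z_\alpha/j_\alpha!$ with $j_\alpha=j$ form a basis of $\cW_j$. By Taylor's theorem,
\begin{equation}\label{eq:limit}
g_{\alpha,\eta}(x,\eps):=\eta^{-j_\alpha}G(x_0+\eta x,\eps)z_\alpha\ \longrightarrow\ x^{j_\alpha}v_\alpha(\eps)\qquad(\eta\to0)
\end{equation}
uniformly on $[-1,1]\times\cE$. The limit functions are linearly independent.

Let $F\in\cC_{k,p}$. For each $\eta>0$, the function $F((x-x_0)/\eta,\eps)$ also lies in $\cC_{k,p}$, so it equals $\frob{G(x,\eps)C_\eta}^2$ for some $C_\eta$. Substitute $x_0+\eta x$ for $x$, and expand the columns of $C_\eta$ in the $z_\alpha$ modulo $\bigcap_j\cK_j$. For small $\eta$ we obtain rows $\gamma_{\alpha,\eta}\in\bC^{1\times m}$ with
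\begin{equation}\label{eq:eta}
F(x,\eps)=\frob{\sum_\alpha g_{\alpha,\eta}(x,\eps)\gamma_{\alpha,\eta}}^2\qquad\text{on }[-1,1]\times\cE .
\end{equation}
By \eqref{eq:limit}, the Gram matrix of the $g_{\alpha,\eta}$ in $L^2([-1,1]\times\cE;\bC^m)$ converges to a positive definite matrix. Integrating \eqref{eq:eta} therefore shows that the $\gamma_{\alpha,\eta}$ remain bounded. Let $\gamma_\alpha$ be their limits along a sequence $\eta\to0$, and set $Y_j=\sum_{j_\alpha=j}v_\alpha\gamma_\alpha\in\cW_j^m$. Then $F=\|\sum_{j\ge0}x^jY_j\|_{\mathrm F}^2$ on $[-1,1]\times\cE$, and hence as an identity of polynomials. Since $F(\cdot,\eps)$ has degree at most $2k$, comparing leading coefficients gives $Y_j(\eps)=0$ for $j>k$. \qed

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
Let $d=\dim\cW\ge1$ and $\mu=2^{-p}d$. An operator $P$ on $\cF$ is a matrix of $m\times m$ blocks $P_{\eps\eps'}$. We first construct an operator $D$ of multiplication by a nonnegative scalar function on $\cE$, not identically zero, and an operator $P$ such that
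\begin{equation}\label{eq:P}
0\preceq P\preceq I,\qquad \tr P_{\eps\eps}\le\mu\ \ (\eps\in\cE),\qquad PDv=Dv\ \ (v\in\cW).
\end{equation}

Let $R:\bC^d\to\cF$ be a linear map with range $\cW$. For $\xi\in(-\infty,0]^\cE$, let $D_\xi$ be multiplication by $e^{\xi_\eps/2}$. For $\delta>0$, define
\[
\Psi(\xi)=\log\det(\delta I+R^HD_\xi^2R)-\mu\sum_\eps\xi_\eps .
\]
Since $\Psi(\xi)\ge d\log\delta+\mu\|\xi\|_1$, this function attains its minimum. At a minimizer $\xi$, put
\[
P^\delta=D_\xi R\,(\delta I+R^HD_\xi^2R)^{-1}R^HD_\xi .
\]
The singular value decomposition of $D_\xi R$ shows that $0\preceq P^\delta\preceq I$, that $\tr P^\delta<d$, and that $(I-P^\delta)D_\xi R$ has operator norm at most $\sqrt\delta/2$.

We have $\partial\Psi/\partial\xi_\eps=\tr P^\delta_{\eps\eps}-\mu$. Minimality gives $\tr P^\delta_{\eps\eps}\le\mu$, with equality whenever $\xi_\eps<0$. Equality cannot hold for all $\eps$, because $\tr P^\delta<d=2^p\mu$. Hence some $\xi_\eps$ is zero, and $D_\xi$ has operator norm one. Any limit point $(D,P)$ of $(D_\xi,P^\delta)$ as $\delta\to0$ has the required properties.

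Now put $P_S=\chi_SP\chi_S$, where $\chi_S$ acts by multiplication. Given $S_1,\dots,S_t$, take $Y$ as in the hypothesis. Since $Y$ is nowhere zero and $D\ne0$, some column $v$ of $Y$ has $Dv\ne0$. We have $\chi_{S_h}v\in\cW$, and $D$ commutes with $\chi_{S_h}$. Thus \eqref{eq:P} gives $P_{S_h}Dv=Dv$ for every $h$. Consequently,
\begin{equation}\label{eq:one}
\frob{P_{S_t}\cdots P_{S_1}}^2\ge1\qquad\text{for all }S_1,\dots,S_t .
\end{equation}

For a uniformly random $S$, we have $\bE\,\chi_S(\eps)\chi_S(\eps')=0$ when $\eps\ne\eps'$. Hence $\bE P_S$ is the block diagonal part of $P$, and $\bE P_S^2\preceq\bE P_S\preceq\mu I$. It follows that $\bE\frob{P_SA}^2\le\mu\frob A^2$ for any fixed operator $A$. Also, $\frob{P_S}^2\le\tr P\le d$. Averaging \eqref{eq:one} over independent uniform $S_1,\dots,S_t$ yields
\[
1\le\mu^{t-1}d=2^{-p(t-1)}d^t,
\]
which is the claim. \qed

\section{Proof of Proposition~\ref{prop:time}}\label{app:time}
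By Parseval's identity and the Cauchy--Schwarz inequality, $\frob V\le\|V\|_\cA^*\le\sqrt{NL}\frob V$. The dual unit ball therefore has known inner and outer balls centered at the origin. For such a body, weak linear optimization reduces in polynomial time to weak membership \cite[Section~4.3]{GLS}. It thus suffices to approximate $\|V\|_\cA^*$ in polynomial time for rational $V$.

Scale $V$ so that $\varphi_l=|a(f)^HV_{:,l}|^2\le1$ for all $f$ and $l$. We must maximize $\sum_l\sqrt{\varphi_l}$. We treat $|f|\le1/4$; the other half of the circle follows by changing the signs of alternate rows of $V$. With $x=\tan(\pi f)\in[-1,1]$, each $\varphi_l$ is a rational function of $x$ with rational coefficients and denominator $(1+x^2)^{N-1}$.

Given an integer $b\ge1$, approximate $\sqrt\varphi$ by zero on $[0,4^{-b}]$. On $[4^{-j-1},4^{-j}]$, where $0\le j<b$, write $\sqrt\varphi=2^{-j}\sqrt{1-y}$ with $y=1-4^j\varphi\in[0,3/4]$, and truncate the Taylor series of $\sqrt{1-y}$ at degree $3b$. The absolute values of its nonconstant coefficients sum to one, so the error is at most $(3/4)^{3b}\le2^{-b}$.

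The roots of those functions $\varphi_l-4^{-j}$, $1\le j\le b$, that are not identically zero cut $[-1,1]$ into $O(NLb)$ intervals. On each interval, $\sum_l\sqrt{\varphi_l}$ is within $L2^{-b}$ of a single rational function. This function has degree $O(Nb)$, coefficients of polynomial bit length, and a power of $1+x^2$ as its denominator. Its maximum occurs at an endpoint or a critical point. These points can be isolated and approximated in polynomial time \cite[Chapter~10]{BPR}, which gives the required approximation of $\|V\|_\cA^*$. \qed

\end{document}
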